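# A SHORT PROOF OF THE LOWER BOUND ON THE RIP CONSTANT OF GAUSSIAN MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recovery guarantees in compressed sensing usually ask for a small restricted isometry property (RIP) constant. Li, Yan and Gu gave an explicit lower bound on this constant for Gaussian matrices. Their proof rests on a concentration theorem for sums of top order statistics. We give a proof that uses no order statistics. It selects the first columns that cross a fixed threshold, so the selected variables are i.i.d. with exactly the required second moment. Markov's inequality and Gaussian concentration then finish the argument. The result holds in all dimensions, with explicit constants and a smaller failure probability. A supplementary step makes the error term uniform at extreme sparsity, where the original construction falls short.

**Index Terms:** Compressed sensing, restricted isometry property, Gaussian random matrix, lower bound, thresholding

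## 1. INTRODUCTION

Compressed sensing reconstructs a sparse signal from far fewer linear measurements than the signal has coordinates [1, 2]. Many of its guarantees are expressed through the RIP constant $\delta_k$ of the sensing matrix $\mathbf\Phi\in\mathbb R^{n\times N}$. This is the least number such that

$$1-\delta_k\le\|\mathbf{\Phi v}\|\le1+\delta_k\qquad\text{for all }\mathbf v\in\Psi_k,$$

where $\|\cdot\|$ is the Euclidean norm and $\Psi_k$ is the set of unit vectors with at most $k$ nonzero entries.

For Gaussian matrices, upper bounds on $\delta_k$ are classical [3]. Li, Yan and Gu [4] obtained a lower bound by combining the first column with the $k-1$ columns most correlated with it. This reduces the problem to two dimensions. The difficulty that remains is to estimate the sum of the $k-1$ largest of $N-1$ squared Gaussians.

We keep their two-dimensional reduction and avoid this difficulty by two changes.

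1. We take the *first* $k-1$ columns whose squared correlation exceeds a fixed threshold. Their correlations are i.i.d., and their second moment is by definition the constant in the theorem.
2. We let the construction succeed with only constant probability. There may be too few such columns, but this does no harm, because the extreme sparse singular values are themselves concentrated.

Section 2 reviews earlier work and two standard tools. Section 3 states the results. Section 4 contains the new proof, Section 5 the supplement for extreme sparsity, and Section 6 the conclusion.

## 2. BACKGROUND

### 2.1. The Restricted Isometry Property

Throughout, $n\ge1$, $2\le k\le N$ and $\mathbf\Phi=\mathbf A/\sqrt n$, where $\mathbf A=[\mathbf a_1,\dots,\mathbf a_N]\in\mathbb R^{n\times N}$ has i.i.d. $\mathcal N(0,1)$ entries. Put

$$s^k_{\max}(\mathbf A)=\max_{\mathbf v\in\Psi_k}\|\mathbf{Av}\|,\qquad s^k_{\min}(\mathbf A)=\min_{\mathbf v\in\Psi_k}\|\mathbf{Av}\|.$$

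Both functions are 1-Lipschitz in the Frobenius norm $\|\cdot\|_F$, since each $\|\mathbf{Av}\|$ is. We have $\delta_k=\max\{\delta_k^+,\delta_k^-\}$, where

$$\delta_k^+=s^k_{\max}(\mathbf A)/\sqrt n-1,\qquad \delta_k^-=1-s^k_{\min}(\mathbf A)/\sqrt n.$$

With $X\sim\mathcal N(0,1)$, define $p$, $q$, $t\ge0$ and $T>0$ by

$$p=\frac kn,\qquad q=\frac{k-1}{N-1}=\mathbb P(X^2>t),\qquad T^2=\mathbb E[X^2\mid X^2>t].$$

(For $k=1$, $T$ is undefined.) Note that $T^2\ge\max\{t,1\}$, and that $q\le e^{-t/2}$ by the usual Gaussian tail bound. Finally, let

$$\lambda_\pm=\frac1{\sqrt2}\Big(2+pT^2\pm\sqrt{(pT^2)^2+4pT^2}\Big)^{1/2}=\frac{\sqrt{pT^2+4}\pm\sqrt p\,T}{2}.\tag{1}$$

The squares of $\lambda_\pm$ have sum $2+pT^2$ and product $1$. Hence $\lambda_\pm$ are the singular values of $\begin{bmatrix}1&\sqrt p\,T\\0&1\end{bmatrix}$.

### 2.2. Previous Results on the Lower Bound

**Theorem 1** (Theorem 4 in [4]). *With probability at least $1-6e^{-n\varepsilon^2/2}$,*

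$$\delta_k^+\ge\lambda_+-1+\mathcal O\Big(\varepsilon+\frac1{\sqrt n}\Big),\qquad \delta_k^-\ge1-\lambda_-+\mathcal O\Big(\varepsilon+\frac1{\sqrt n}\Big).$$

The order statistics lemma behind this theorem is stated in [4], with its proof deferred to a separate manuscript. Li, Xu and Gu [5, Section 6] prove a version for sparsity ratios below $1/5$. They condition on the largest unselected order statistic, which makes the selected variables i.i.d. above a *random* threshold. They must then control the fluctuations of that threshold and the dependence of the conditional mean on it. This is the closest argument to ours that we know. With a deterministic threshold, neither estimate is needed.

Sharp limits for extreme eigenvalues of Wishart minors of fixed or slowly growing size appear in [6, 7]. Those limits do not give the finite-sample statement for general $k$.

### 2.3. Two Standard Tools

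The only substantial result we quote is Gaussian concentration, which is also used in [4, 5].

**Theorem 2** (Theorem 5.6 in [8]). *If $F$ is a 1-Lipschitz function of a standard Gaussian vector and $h>0$, then each of the events $F\ge\mathbb EF+h$ and $F\le\mathbb EF-h$ has probability at most $e^{-h^2/2}$.*

We use it in the following well-known form:

$$\mathbb P(F\ge\mu)>e^{-h^2/2}\quad\Longrightarrow\quad \mathbb P\big(F<\mu-h-\varepsilon\sqrt n\big)\le e^{-n\varepsilon^2/2}.\tag{2}$$

Indeed, the upper tail bound forces $\mathbb EF\ge\mu-h$, and then the lower tail bound applies.

The second tool says that a binomial variable reaches its mean with constant probability. The constant $1/4$ is known [9, Theorem 10]. For completeness we derive a weaker one by the familiar fourth moment method [10].

**Lemma 1.** *If $d\ge N-1$ and $Z\sim\mathrm{Bin}(d,q)$, then $\mathbb P(Z\ge dq)\ge1/20$.*

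*Proof.* We may assume $q<1$. Then $W=Z-dq$ has variance $\sigma^2\ge(k-1)(N-k)/(N-1)\ge1/2$, so $\mathbb EW^4\le\sigma^2+3\sigma^4\le5\sigma^4$. By the Hölder and Cauchy–Schwarz inequalities,

$$\sigma^2/5\le\sigma^6/\mathbb EW^4\le(\mathbb E|W|)^2=4(\mathbb EW_+)^2\le4\sigma^2\,\mathbb P(W\ge0).\qquad\square$$

## 3. MAIN RESULTS

We prove Theorem 1 in the following explicit form.

**Theorem 3.** *Let $C=6+T/\sqrt k$. For every $\varepsilon>0$, with probability at least $1-2e^{-n\varepsilon^2/2}$,*

$$\delta_k^+\ge\lambda_+-1-\varepsilon-\frac C{\sqrt n},\qquad \delta_k^-\ge1-\lambda_--\varepsilon-\frac C{\sqrt n}.\tag{3}$$

*Proof.* See Section 4. $\square$

**Remark 1.** Lemma 2 below gives $T^2\le3+2\ln(1/q)\le 3+2\ln N$. Hence $C\le8$ whenever $k\ge\ln N$. The term $T/\sqrt k$ appears because $k-1$ columns are selected, while $p$ is defined as $k/n$.

The construction in [4] has a loss of the same kind, so its $\mathcal O$ must absorb such a term. To see this, fix $n$ and $k$ and let $N\to\infty$. The test vectors of [4] satisfy $\|\mathbf{Av}\|\le(1+o(1))\sqrt{2(k-1)\ln N}$ with probability tending to one, whereas $\sqrt n\,\lambda_+\ge\sqrt{kt}\sim\sqrt{2k\ln N}$.

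Section 4 alone therefore replaces the original argument. One further step shows that Theorem 1 holds even if its $\mathcal O$ is required to be uniform in all parameters.

**Theorem 4.** *Theorem 3 also holds with $C=8$, for all $n\ge1$ and $2\le k\le N$.*

*Proof.* See Section 5. $\square$

## 4. PROOF OF THEOREM 3

**Selecting the columns.** Let $\mathbf a=\mathbf a_1$ and $\mathbf u=\mathbf a/\|\mathbf a\|$. Write each later column as

$$\mathbf a_j=c_j\mathbf u+\mathbf b_j,\qquad\mathbf b_j\perp\mathbf u.$$

Given $\mathbf a$, the $c_j$ are $\mathcal N(0,1)$, the $\mathbf b_j$ are standard Gaussian in $\mathbf u^\perp$, and all are independent.

Call $j$ a *hit* if $c_j^2>t$, and let $\mathcal E$ be the event that there are at least $k-1$ hits. The set of hits is independent of $\mathbf a$. Its size is $\mathrm{Bin}(N-1,q)$, with mean $k-1$, so $\mathbb P(\mathcal E)\ge1/20$ by Lemma 1.

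On $\mathcal E$, let $\mathcal S$ consist of the first $k-1$ hits. With $\mathbf e_j$ the coordinate vectors of $\mathbb R^N$, set

$$\mathbf c=\sum_{j\in\mathcal S}c_j\mathbf e_j,\qquad \mathbf w=\frac{\mathbf c}{\|\mathbf c\|},\qquad \mathbf b=\sum_{j\in\mathcal S}w_j\mathbf b_j.$$

Then $\mathbf{Ae}_1=\|\mathbf a\|\mathbf u$ and $\mathbf{Aw}=\|\mathbf c\|\mathbf u+\mathbf b$. For every unit vector $\boldsymbol\xi\in\mathbb R^2$, the vector $\mathbf v=\xi_1\mathbf e_1+\xi_2\mathbf w$ lies in $\Psi_k$ and satisfies

$$\|\mathbf{Av}\|=\|\mathbf R\boldsymbol\xi\|,\qquad \mathbf R=\begin{bmatrix}\|\mathbf a\|&\|\mathbf c\|\\0&\|\mathbf b\|\end{bmatrix}.\tag{4}$$

**Success with constant probability.** Conditioning on the set of hits constrains each $c_j$ separately, and does not affect $\mathbf a$ or the $\mathbf b_j$. So, given $\mathcal E$, the $k-1$ nonzero entries of $\mathbf c$ are i.i.d. copies of a variable $Y$ distributed as $X$ given $X^2>t$. Also $\|\mathbf a\|^2\sim\chi_n^2$. Given $\mathbf a$ and all the $c_j$, the vector $\mathbf b$ is standard Gaussian in $\mathbf u^\perp$, so $\|\mathbf b\|^2\sim\chi^2_{n-1}$.

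By definition $\mathbb EY^2=T^2$, and $\operatorname{Var}(Y^2)\le3T^2$ by Lemma 2 below. Using $(x-y)^2\le(x^2-y^2)^2/y^2$ for $x\ge0$ and $y>0$, we obtain, given $\mathcal E$,

$$\mathbb E(\|\mathbf a\|-\sqrt n)^2\le2,\qquad \mathbb E(\|\mathbf b\|-\sqrt n)^2\le\frac{2n-1}{n}\le2,\qquad \mathbb E(\|\mathbf c\|-\sqrt{k-1}\,T)^2\le3.\tag{5}$$

By Markov's inequality, these three squares sum to at most $9$ with conditional probability at least $2/9$. Since $\sqrt k-\sqrt{k-1}\le1/\sqrt k$, with probability at least $\frac1{20}\cdot\frac29=\frac1{90}$ the event $\mathcal E$ occurs and

$$\left\|\mathbf R-\sqrt n\begin{bmatrix}1&\sqrt p\,T\\0&1\end{bmatrix}\right\|_F\le3+\frac T{\sqrt k}.$$

Take $\boldsymbol\xi$ in (4) to be each right singular vector of the deterministic matrix in turn. On this event we get

$$s^k_{\max}(\mathbf A)\ge\sqrt n\,\lambda_+-3-\frac T{\sqrt k},\qquad s^k_{\min}(\mathbf A)\le\sqrt n\,\lambda_-+3+\frac T{\sqrt k}.$$

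**Success with high probability.** Since $1/90>e^{-9/2}$, we may apply (2) with $h=3$ to $F=s^k_{\max}$ and to $F=-s^k_{\min}$. A union bound and division by $\sqrt n$ give (3).

It remains to verify the variance bound.

**Lemma 2.** *$\operatorname{Var}(Y^2)\le3T^2$ and $T^2\le t+3$.*

*Proof.* Apply the integration by parts formula $\mathbb E[Xf(X)]=\mathbb Ef'(X)$ to $f(x)=x(x^2-t)_+$, and divide by $q$. This gives $\mathbb EY^4-tT^2=3T^2-t$. As $0\le t\le T^2$,

$$T^4\le\mathbb EY^4\le(t+3)T^2\le T^4+3T^2,$$

which contains both claims. $\square$

This completes the proof of Theorem 3.

## 5. PROOF OF THEOREM 4

We remove the term $T/\sqrt k$ by starting from a suitably long or short column in place of $\mathbf a_1$.

**The required length.** Put $\nu=n-1$, fix a sign, and define $s,r\ge0$ and $\mathbf H$ by

$$s=\frac{\sqrt{kT^2+4\nu}\pm\sqrt k\,T}2,\qquad r^2=\nu+\frac{s^2-\nu}k,\qquad \mathbf H=\begin{bmatrix}r&\sqrt{k-1}\,T\\0&\sqrt\nu\end{bmatrix}.$$

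By (1), $|s-\sqrt n\,\lambda_\pm|\le1$. Moreover $s^2-\nu=\pm\sqrt k\,Ts$, so

$$\det(s^2\mathbf I-\mathbf H^{\mathrm T}\mathbf H)=(s^2-r^2)(s^2-\nu)-(k-1)T^2s^2=0.$$

Thus $s$ is a singular value of $\mathbf H$.

**Columns of that length are frequent enough.** Since $r^2\ge s^2/k$, we have $|r^2-\nu|=Ts/\sqrt k\le Tr$. So $r$ belongs to

$$J=\{y\ge0:|y^2-\nu|\le Ty\},$$

which is an interval of length $T\ge1$.

The norm of a column has density $\rho(y)\propto y^\nu e^{-y^2/2}$. For $y,z>0$, the inequality $\ln(z/y)\le(z-y)/y$ gives

$$\rho(z)\le\rho(y)\exp\big((\nu/y-y)(z-y)-(z-y)^2/2\big).$$

Integrating in $z$ yields $1\le\sqrt{2\pi}\,\rho(y)\,e^{(\nu/y-y)^2/2}$. For positive $y\in J$, Lemma 2 and $q\le e^{-t/2}$ then give

$$\rho(y)\ge\frac{e^{-T^2/2}}{\sqrt{2\pi}}\ge\frac{e^{-3/2}q}{\sqrt{2\pi}}\ge\frac q{12}.$$

Consequently there is an interval $I\subset[r-1,r+1]$ with $\mathbb P(\|\mathbf a_1\|\in I)=q/12$.

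**Repeating the construction.** Let $L$ be the first index with $\|\mathbf a_L\|\in I$. Given $L$ and $\mathbf a_L$, the later columns are still independent standard Gaussian vectors. Run the construction of Section 4 on them, with $\mathbf a=\mathbf a_L$ and with $\mathbf e_L$ in place of $\mathbf e_1$.

Now let $\mathcal E$ be the event that $L$ exists and is followed by at least $k-1$ hits. Since $\mathbb P(L=\ell)=\frac q{12}(1-\frac q{12})^{\ell-1}$,

$$\mathbb P(\mathcal E)\ge\frac1{12}\sum_{\ell=1}^Nq(1-q)^{\ell-1}\,\mathbb P\big(\mathrm{Bin}(N-\ell,q)\ge k-1\big)=\frac1{12}\,\mathbb P\big(\mathrm{Bin}(N,q)\ge k\big)\ge\frac1{240}.$$

The equality decomposes $N$ Bernoulli trials according to their first success. The last step is Lemma 1, because $Nq>k-1$.

Given $\mathcal E$, we have $|\|\mathbf a\|-r|\le1$, while $\|\mathbf b\|$ and $\|\mathbf c\|$ have the same laws as before. As in (5), $\mathbb E(\|\mathbf b\|-\sqrt\nu)^2\le2$, the left side being zero if $\nu=0$. Hence

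$$\mathbb E\big[\|\mathbf R-\mathbf H\|_F^2\,\big|\,\mathcal E\big]\le1+2+3=6.$$

By Markov's inequality, $\mathcal E$ occurs and $\|\mathbf R-\mathbf H\|_F\le3$ with probability at least $\frac1{240}\cdot\frac13>e^{-8}$. On this event, (4) provides $\mathbf v\in\Psi_k$ with $|\|\mathbf{Av}\|-s|\le3$, and therefore

$$\big|\|\mathbf{Av}\|-\sqrt n\,\lambda_\pm\big|\le4.$$

Apply (2) with $h=4$, to $s^k_{\max}$ for the plus sign and to $-s^k_{\min}$ for the minus sign. A union bound gives (3) with $C=8$. $\square$

## 6. CONCLUSION

The lower bound of Li, Yan and Gu does not require finding the most correlated columns. The first $k-1$ columns above a fixed threshold suffice, and their analysis needs only low moments and Gaussian concentration. Choosing the initial column by its length as well gives the error $\varepsilon+8/\sqrt n$ in all dimensions, with probability at least $1-2e^{-n\varepsilon^2/2}$. We have not optimized the constants.

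## References

[1] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Transactions on Information Theory*, vol. 51, no. 12, pp. 4203–4215, 2005.

[2] D. L. Donoho, "Compressed sensing," *IEEE Transactions on Information Theory*, vol. 52, no. 4, pp. 1289–1306, 2006.

[3] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constructive Approximation*, vol. 28, no. 3, pp. 253–263, 2008.

[4] G. Li, J. Yan, and Y. Gu, "Information theoretic lower bound of restricted isometry property constant," in *Proc. IEEE ICASSP*, 2019.

[5] G. Li, X. Xu, and Y. Gu, "Lower bound for RIP constants and concentration of sum of top order statistics," arXiv:1907.06054, 2019.

[6] T. T. Cai, T. Jiang, and X. Li, "Asymptotic analysis for extreme eigenvalues of principal minors of random matrices," arXiv:1905.08757, 2019.

[7] Z. Dong, T. Jiang, T. Pham, and J. Yao, "Extreme principal minors of Wishart and deformed GOE matrices," arXiv:2608.13154, 2026.

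[8] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*, Oxford University Press, 2013.

[9] B. Doerr, "An elementary analysis of the probability that a binomial random variable exceeds its expectation," *Statistics and Probability Letters*, vol. 139, pp. 67–74, 2018; arXiv:1712.00519.

[10] B. Berger, "The fourth moment method," *SIAM Journal on Computing*, vol. 26, no. 4, pp. 1188–1207, 1997.
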